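# The Price of the Value Function in Preference Learning: A Model-Size Dichotomy of RLHF and DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Under token-level linear parameterization, the optimal policy for a linear reward must encode a soft value function. Direct preference optimization (DPO) can then fall behind two-stage reinforcement learning from human feedback (RLHF) even with infinite data. We determine how far the policy model must be enlarged to close this gap. We construct a two-token task with a $d$-dimensional linear reward on which RLHF is nearly optimal using the reward's own $d$ features. On the same task, for **every** choice of $\exp(d^{1/2-\eta})$ features, DPO can obtain only an $O(\eta)$ fraction of the optimal value. The construction is tight in the reward range $R$ and the KL coefficient $\beta$. For small constant $R$ and $\beta\to0$, the worst-case sub-optimality of DPO with the best $D$ features is $(R-2\beta\ln\ln D)_+$, up to a small multiple of $R$. Thus DPO needs a policy model of size doubly exponential in $R/\beta$. On the same family of tasks, $\exp(\mathrm{poly}(R/\beta))$ random features always suffice for RLHF.

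## 1 Introduction

Two-stage RLHF fits a reward model to pairwise preferences and then maximizes a KL-regularized value. DPO (Rafailov et al., 2023) fits the policy to the preferences directly. With infinite data, the two agree when both the reward and the optimal policy are realizable.

Shi et al. (2025) study what happens otherwise. Their Proposition 3 gives one mis-specified policy class on which DPO is strictly worse than RLHF. They also identify a *curse of value function*: a token-level policy must represent the soft value function, which can be more complex than the reward. In their two-token example, the value function turns a sparse parameter into a dense one of the same dimension. They remark that the policy model often has to be larger than the reward model, but do not quantify how much larger.

Both effects are cheap to repair in those examples, the first by one more feature and the second by polynomially more data. This raises the question:

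> *How much larger must the policy model be for DPO to catch up with RLHF?*

**Our contributions.** We answer this question under exact optimization. The policy features may be designed with full knowledge of the base model and the reward class. Rewards lie in $[0,R]$, and $B=R/\beta$.

- **A gap that survives every feature map (Section 3).** For $k$-sparse rewards in dimension $d$, RLHF can be nearly optimal with $d$ features while DPO fails with any $(d/2k)^{k^{1/2-\eta}}$ features. The failure extends to every policy in the class whose DPO loss is at most that of the base model.
- **The exact trade-off (Section 4).** A matching upper bound, which also covers longer responses, gives the formula $(R-2\beta\ln\ln D)_+$.
- **RLHF avoids this cost (Section 4).** Singly exponentially many random features suffice for it.

*Table 1: Number of policy features for sub-optimality $\eta R$, when $R$ is a small constant and $B$ is large. Moderate tasks are defined in Section 4.*

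| | Sufficient on every moderate task | On our two-token task |
|---|---|---|
| RLHF | $\exp(\mathrm{poly}(B))$ | $d=e^{O(B)}$ are sufficient |
| DPO | $\exp(e^{B/2}\,\mathrm{poly}(B))$ | $\exp(e^{(1/2-\eta)B})$ are necessary |

## 2 Preliminaries

**Notation.** We write $\sigma$ for the sigmoid, $t_+=\max(t,0)$, $t_-=(-t)_+$, and $[n]=\{1,\dots,n\}$. The Hamming weight of $u$ is $|u|$. The constants $C$ and those hidden in $O(\cdot)$ are absolute.

**Tasks and environments.** A *task* consists of a finite prompt set, responses of $H$ tokens from a finite vocabulary, a reference policy $\pi_{\rm ref}$, and a class of linear rewards
$$r_\theta(x,y)=\sum_{t=1}^H\theta_t^\top\psi(x,y_{1:t})\in[0,R],\qquad \theta\in\Theta\subseteq\mathbb R^{Hd}.$$
We consider only responses in the support of $\pi_{\rm ref}$, and set $\Lambda=\max_{x,y}\ln(1/\pi_{\rm ref}(y|x))$. Throughout, $0<\beta\le R\le1$. An *environment* is a prompt distribution $\rho$ together with a reward $r^\star=r_{\theta^\star}$, where $\theta^\star\in\Theta$.

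**Value function.** The value of a policy is
$$V^\pi=\mathbb E_{x\sim\rho}\big[\mathbb E_{y\sim\pi}r^\star(x,y)-\beta\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\big].$$
Its maximizer is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$, and
$$V^\star=\beta\,\mathbb E_x\ln\mathbb E_{\pi_{\rm ref}}e^{r^\star/\beta},\qquad V^\star-V^\pi=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi^\star).$$
For a prefix $h=(x,y_{1:t})$, let $Z_h(\theta)=\mathbb E_{\pi_{\rm ref}}[e^{r_\theta/\beta}\mid h]\in[1,e^B]$. Marginalizing $\pi^\star$ gives its token-level form (Rafailov et al., 2024):
$$\pi^\star(y_t|x,y_{<t})\propto\pi_{\rm ref}(y_t|x,y_{<t})\,Z_{(x,y_{1:t})}(\theta^\star).\tag{1}$$

**Policy model.** A feature map $\phi$ from prefixes to $\mathbb R^D$ defines the class $\Pi_\phi$ of policies
$$\pi_w(y_t|x,y_{<t})\propto\pi_{\rm ref}(y_t|x,y_{<t})\exp\big(w_t^\top\phi(x,y_{1:t})\big),\qquad w_t\in\mathbb R^D.$$
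Shi et al. take $\phi=\psi$. We allow $\phi$ to be random and to depend on the task and on $\beta$, but not on the environment.

**RLHF.** The reward is realizable, so exact reward learning recovers it up to a constant for each prompt. Hence RLHF has value $V^{\rm RLHF}=\sup_{\pi\in\Pi_\phi}V^\pi$.

**DPO.** For a training coefficient $\beta'$, which is $\beta$ by default, the surrogate reward is $\hat r=\beta'\ln(\pi/\pi_{\rm ref})$. Under Bradley–Terry preferences the population loss is
$$\mathcal L_{\beta'}(\pi)=\mathbb E_{x\sim\rho;\;y,y'\sim\pi_{\rm ref}}\;\ell\big(\hat r(x,y)-\hat r(x,y'),\;r^\star(x,y)-r^\star(x,y')\big),$$
where $\ell(t,\Delta)=-\sigma(\Delta)\ln\sigma(t)-\sigma(-\Delta)\ln\sigma(-t)$. Note that $\mathcal L_{\beta'}(\pi_{\rm ref})=\ln2$. The loss is coercive in the centered logits on the support of $\rho$, so it has a minimizer in $\Pi_\phi$. We write $V^{\rm DPO}$ for the value of any minimizer.

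## 3 Lower Bound: A Performance Gap That Survives Every Feature Map

When $H=1$, the choice $\phi=\psi$ makes DPO optimal. A second token changes the picture.

> **Dual-token lookup task.** Fix integers $n,K,q\ge2$. Let $N=nK$ and $d=2Nq$. The responses are $y=(a,b)\in[K]\times[n]$, and $\pi_{\rm ref}$ is uniform. A prompt $x$ contains a string $x_y\in\{0,1\}^q$ for each response. A *key* $\omega$ contains an index $j_y\in[q]$ and a bit $f_y$ for each response. The rewards are
> $$r_\omega(x,y)=R\,u_y(\omega,x),\qquad u_y(\omega,x)=x_y(j_y)\oplus f_y .$$

These rewards are linear and $N$-sparse. Split $\mathbb R^d$ into $N$ blocks of length $2q$. Let $\psi(x,a,b)$ equal $(x_{ab},\mathbf 1-x_{ab})$ on block $(a,b)$ and zero elsewhere, and let $\psi(x,a)=\sum_b\psi(x,a,b)$. Then $u_y=e_\omega^\top\psi(x,y)$, where $e_\omega\in\{0,1\}^d$ has a single one in each block. So $\theta_1=0$ and $\theta_2=Re_\omega$.

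**Theorem 1 (Separation).** *Consider the lookup task with $R\le4/9$. Let $m\ge1$ be an integer and $\delta=R+m/\sqrt n+1/\sqrt K$.*

*(a) With $\phi=\psi$, every environment satisfies $V^\star-V^{\rm RLHF}\le\beta\ln K$.*

*(b) There are prompt distributions $\rho_\omega$ such that each environment $(\rho_\omega,r_\omega)$ has*
$$V^\star\ge R-\beta\ln N-28\delta^2R,$$
*and the following holds. Let $\phi$ be any feature map with $D\le q^{m/3}/N^2$, and let $\beta'>0$. For each $\omega$, let $\pi_\omega\in\Pi_\phi$ satisfy $\mathcal L_{\beta'}(\pi_\omega)\le\ln2$ in the environment $(\rho_\omega,r_\omega)$. Then, for a uniformly random key,*
$$\mathbb E_\omega V^{\pi_\omega}\le CR\,\delta\Big(1+\frac{R}{\beta'\ln K}\Big).$$

The proof is in Appendices A.1–A.3. A choice of parameters (Appendix A.4) gives the following form.

**Corollary 2.** *For each $\eta\in(0,1/4)$ there is a constant $R>0$ such that the following holds for infinitely many $k$ and every multiple $d\ge4k$ of $2k$. There is a two-token task with $k$-sparse rewards in dimension $d$ and $\beta=R/(2\ln k)$ on which:*

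1. *RLHF with $\phi=\psi$ is $\eta R$-optimal in every environment.*
2. *For every feature map with $D\le(d/2k)^{k^{1/2-\eta}}$ and every $\beta'\ge\beta$, some environment has $V^\star\ge R/3$ and $V^{\rm DPO}\le\eta R$.*

**Remark 1.** Part (b) uses only that the loss does not exceed its initial value. It therefore covers early stopping and weight decay. The proof assumes nothing about the second-token model, which may even be tabular. The distributions $\rho_\omega$ do not depend on $\phi$, so random features are covered. The dimension bound may also be replaced by the norm bound $\|w_1\|\max\|\phi\|\le q^{m/3}/N^2$, in any dimension.

**Understanding the gap.** Let $z_a$ be the number of rewarded continuations of the first token $a$. RLHF only needs to *rank* first tokens, and the linear statistic $z_a$ does this. The DPO loss asks their logits to *match* $\ln(1+(e^B-1)z_a/n)$. For $e^B\gg n$, this function jumps between $z_a=0$ and $z_a=1$ and then flattens, like an OR.

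Averaged over keys, a $D$-dimensional model behaves like a polynomial of degree about $\log_qD$ in the reward pattern. A polynomial of degree well below $\sqrt n$ cannot both jump and flatten. A small share of prompts with many rewarded continuations therefore forces DPO to give up the jump on the remaining prompts.

**Concluding remarks.** The labels follow the Bradley–Terry model exactly, and every response has reference probability $1/N$. If $\phi$ extends $\psi$, the class even contains a near-optimal policy. In the hard environment, DPO prefers the untrained model to that policy.

## 4 Upper Bounds: Policy Sizes That Close the Gap

For $\epsilon\in(0,1]$, let $L=2+B+\Lambda+\ln(H/\epsilon)$.

**Theorem 3 (Sufficient size for DPO).** *Every task has a deterministic feature map with*
$$\ln D\le C\,e^{B/2}L^2\ln(Hd+1)$$
*such that $V^\star-V^{\rm DPO}\le\epsilon\beta$ in every environment.*

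The proof is in Appendix A.5. To compare it with Theorem 1, call a task *moderate* if $H$, $\Lambda$ and $\ln d$ are at most $B^2$. Any larger fixed power of $B$ would do. Define
$$\mathrm{Gap}(D)=\sup_{\text{moderate tasks}}\ \inf_{\phi,\ \beta'\ge\beta}\ \sup_{\text{environments}}\mathbb E_\phi\big[V^\star-V^{\rm DPO}\big],$$
where $\phi$ ranges over possibly random $D$-dimensional feature maps. Values are always measured with the coefficient $\beta$.

**Theorem 4 (Exact trade-off).** *For each $\eta>0$ there are $R_0,B_0>0$ such that, for all $R\le R_0$, $B\ge B_0$ and $D\ge3$,*
$$\big|\mathrm{Gap}(D)-(R-2\beta\ln\ln D)_+\big|\le\eta R.$$
*The lower bound holds on a two-token task where RLHF with $\phi=\psi$ is $\eta R$-optimal in every environment.*

The proof is in Appendix A.6. To leading order, longer responses cannot improve the two-token construction. Our last result shows that RLHF escapes the double exponential on every moderate task.

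**Theorem 5 (Sufficient size for RLHF).** *Every task has a random feature map with*
$$\ln D\le L^{C}\ln(Hd+1)$$
*such that $\mathbb E_\phi[V^\star-V^{\rm RLHF}]\le\epsilon\beta$ in every environment.*

**Remark 2.** The features, constructed in Appendix A.7, reproduce the optimal logits except on a rare event, where the error may be enormous. The value lost on any prompt is at most $R+\beta\Lambda$, so RLHF tolerates that event. The DPO loss grows with the size of the error and cannot ignore it.

## 5 Related Work

**Comparisons of RLHF and DPO.** The closest study is Shi et al. (2025), whose objectives and parameterization we use. Their exact-optimization examples fix the policy class, and their statistical separation vanishes with infinite data. Gopalan et al. (2025) give a one-parameter class on which DPO, with imbalanced comparisons, does worse than the base policy. Foster et al. (2025) show that a linear reward need not have an optimal policy that is token-level linear in the same features. Nika et al. (2024) and Kim et al. (2026) study statistical rates. Swamy et al. (2025) attribute the advantage of RLHF to rewards being simpler than policies, and Xu et al. (2026) to uncovered states and unbounded surrogate rewards. To our knowledge, no earlier separation of RLHF and DPO under exact optimization holds for all feature maps or determines the necessary model size.

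**Techniques.** Our lower bound follows the plan that Daniely et al. (2014) used for agnostic learning of halfspaces. They compare with the loss of the zero predictor, add rare examples from a Chebyshev distribution, and turn a dimension bound into a norm bound. Lemma 2 is a form of the pattern matrix method (Sherstov, 2011). The square root originates in the approximate degree of OR (Nisan and Szegedy, 1994) and the approximate rank of disjointness (Razborov, 2003), which Klivans and Sherstov (2010) applied to learning.

The additional difficulty here is that the surrogate reward is nonlinear in the parameters. The second-token model can hide a large first-token logit in a single rare response, and we must rule out any benefit from doing so.

Theorem 5 adapts probabilistic polynomials for OR (Aspnes et al., 1994) and multiscale approximate counting (Stockmeyer, 1983) to real-valued rewards. The use of random feature maps to measure dimension follows Kamath et al. (2020).

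## 6 Conclusion

The curse of value function affects the two methods very differently. In the worst case, DPO needs a linear policy model of size doubly exponential in $R/\beta$, while a singly exponential one suffices for RLHF.

Our results have several limitations. The sharp lower bound requires $R$ to be below a constant depending on $\eta$, and its prompt distribution depends on the reward. It concerns first-token logits that are linear in fixed features. It does not cover online DPO or sharpening at decoding time, and it weakens for $\beta'\ll\beta$, as Theorem 1 quantifies. The upper bounds count features and make no claim of computational efficiency.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1(a)

Take $w_1=w_2=Be_\omega$ and fix a prompt. The second-token distribution equals that of $\pi^\star$. With $z_a=\sum_bu_{ab}$, the first-token distributions of $\pi_w$ and $\pi^\star$ are
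$$p(a)\propto e^{Bz_a},\qquad p^\star(a)\propto1+(e^B-1)z_a/n.$$
Increasing $z_a$ by one multiplies the last expression by a factor in $[1,e^B]$. So $p/p^\star$ is nondecreasing in $z_a$, and $-\ln p^\star$ is nonincreasing. Their covariance under $p^\star$ is therefore nonpositive, which gives
$$\mathrm{KL}(\pi_w\|\pi^\star)=\mathrm{KL}(p\|p^\star)\le\mathbb E_p[-\ln p^\star]\le\mathbb E_{p^\star}[-\ln p^\star]\le\ln K.\qquad\square$$

### A.2 Lemmas for Theorem 1(b)

**Lemma 1 (Extrapolation).** *There are $p_0,\dots,p_m\in[1/(9m^2),1]$ and reals $c_i$ with $\sum_i|c_i|\le3$ such that $Q(0)=\sum_ic_iQ(p_i)$ for every polynomial $Q$ of degree at most $m$.*

*Proof.* Let $\kappa=(2m+1)^{-2}$ and $p(t)=\frac{1+\kappa}2-\frac{1-\kappa}2t$. Put $t_i=\cos(i\pi/m)$ and $p_i=p(t_i)\in[\kappa,1]$. The map $p$ vanishes at $t_*=\frac{1+\kappa}{1-\kappa}>1$.

Let $c_i$ be the value at $t_*$ of the $i$-th Lagrange basis polynomial for the nodes $t_i$. Interpolation gives the identity. The sign of $c_i$ is $(-1)^i=T_m(t_i)$, where $T_m$ is the Chebyshev polynomial. Hence
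$$\sum_i|c_i|=T_m(t_*)\le\Big(t_*+\sqrt{t_*^2-1}\Big)^m=(1+1/m)^m<3.\qquad\square$$

For a pattern $u\in\{0,1\}^{[K]\times[n]}$, let $\mathbb E_u$ denote expectation over a uniform pair $(\omega,x)$ subject to $u(\omega,x)=u$. This law has two descriptions:

- Draw $\omega$ uniformly, then draw $x$ uniformly subject to the constraint.
- Draw $x$ and $j=(j_y)$ uniformly and independently, then set $f_y=x_y(j_y)\oplus u_y$.

In particular, **$x$ is uniform under every $\mathbb E_u$**. For a signed measure $\mu$ on patterns, write $\mathbb E_\mu=\sum_u\mu(u)\mathbb E_u$.

**Lemma 2 (Pattern matrix bound).** *Let $W$ be a signed measure on patterns that integrates every polynomial of degree at most $m$ to zero. For any vectors $\alpha(\omega),\gamma(x)$ in a Hilbert space,*
$$\big|\mathbb E_W\langle\alpha(\omega),\gamma(x)\rangle\big|\le\|W\|_1\,q^{-m/2}\max_\omega\|\alpha(\omega)\|\,\max_x\|\gamma(x)\|.$$

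*Proof.* Let $\chi_I$ denote the parity character of a set $I$, and expand $\alpha(j,f)=\sum_I\hat\alpha_j(I)\chi_I(f)$. Let $I_j=\{(y,j_y):y\in I\}$, a set of coordinates of $x$. The second description of $\mathbb E_u$ gives
$$\mathbb E_u\langle\alpha,\gamma\rangle=\sum_I\chi_I(u)\,\mathbb E_j\langle\hat\alpha_j(I),\hat\gamma(I_j)\rangle.$$
Integration against $W$ removes all terms with $|I|\le m$. By Cauchy–Schwarz, the rest has absolute value at most
$$\|W\|_1\Big(\mathbb E_j\sum_I\|\hat\alpha_j(I)\|^2\Big)^{1/2}\Big(\mathbb E_j\sum_{|I|>m}\|\hat\gamma(I_j)\|^2\Big)^{1/2}.$$
A given coordinate set can equal $I_j$ for at most one $I$, and then does so with probability $q^{-|I|}$. Parseval's identity, applied to both factors, finishes the proof. $\square$

Let $\Gamma$ be the Huber function: $\Gamma(t)=t^2$ for $|t|\le1$, and $\Gamma(t)=2|t|-1$ otherwise. It is convex and satisfies
$$2s|t|\le\Gamma(t)+s^2\qquad\text{for all }s\in[0,1].\tag{2}$$

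**Lemma 3 (Loss budget).** *Suppose $R\le4/9$ and $\mathcal L_{\beta'}(\pi)\le\ln2$ in an environment $(\rho,r_\omega)$. Let $g(x,y)=\hat r(x,y)-\frac1N\sum_{y'}\hat r(x,y')$ and $S(x)=\sum_y\Gamma(g(x,y))$. Then*
$$\mathbb E_\rho S\le11R^2\,\mathbb E_\rho|u(\omega,x)|.$$

*Proof.* We have $\ell(t,\Delta)-\ln2=\ln\cosh(t/2)-\frac t2\tanh(\Delta/2)$. For $t\ge0$, concavity gives $\frac12\tanh(t/2)\ge\frac29\min(t,1)$. Integrating yields $\ln\cosh(t/2)\ge\Gamma(t)/9$. Applying (2) with $s=9|\Delta|/4\le1$,
$$\ell(t,\Delta)-\ln2\ge\frac{\Gamma(t)}9-\frac{|t||\Delta|}4\ge\frac1{18}\Big(\Gamma(t)-\frac{81}{16}\Delta^2\Big).$$
Now average over pairs of responses at one prompt. The mean of $\Gamma(t)$ is at least $S/N$ by Jensen's inequality, and the mean of $\Delta^2$ is at most $2R^2|u|/N$. Averaging over $\rho$ proves the claim, since $81/8<11$. $\square$

### A.3 Proof of Theorem 1(b)

We always have $V^\star\ge0$ and $V^\pi\le R$, so we may assume $\delta\le1$. Note that $1/N\le1/n+1/K\le\delta^2$.

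**Step 1: the environments.** View a pattern as a $K\times n$ array, and define four kinds of distributions:

- $\mu_a$ is uniform over patterns with exactly one nonzero entry, located in row $a$.
- $\mu_{a,i}$ has i.i.d. Bernoulli$(p_i)$ entries in row $a$ and zeros elsewhere.
- $\mu_{\rm unif}$ is uniform over all patterns.
- $\mu_\emptyset$ is the point mass at the zero pattern.

Let $\lambda_i=c_i/(np_i)$ and $\tau=\sum_i|\lambda_i|\le27m^2/n\le27\delta^2$. Define
$$\nu=\frac1K\sum_a\Big(\mu_a+\sum_i|\lambda_i|\,\mu_{a,i}\Big)+\frac1N\mu_{\rm unif}.$$
Then
$$1\le\|\nu\|_1\le1+28\delta^2,\qquad\sum_u\nu(u)|u|\le1+3+\tfrac12.$$
To sample from $\rho_\omega$, draw $u\sim\nu/\|\nu\|_1$ and then draw $x$ uniformly subject to $u(\omega,x)=u$.

The optimal value at a prompt is nonnegative, and it is at least $R-\beta\ln N$ when $u\ne0$. Thus $V^\star\ge(R-\beta\ln N)_+/\|\nu\|_1$, which implies the stated bound on $V^\star$.

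Apply Lemma 3 to each $\pi_\omega$, so that $g$ and $S$ now depend on $(\omega,x)$. Multiplying by $\|\nu\|_1$ gives
$$\mathbb E_\nu S\le50R^2,\qquad\text{and}\qquad\mathbb E_{x\sim\rm Unif}S(\omega,x)\le50NR^2\ \text{ for every }\omega.\tag{3}$$
The second bound keeps only the component $\mu_{\rm unif}/N$.

**Step 2: first-token logits.** Suppress $(\omega,x)$ and set
$$v_a=\beta'\ln\Big(\frac1n\sum_be^{g(a,b)/\beta'}\Big),\qquad F_a=v_a-\frac1K\sum_{a'}v_{a'}.$$
Since $\pi_\omega(y|x)\propto e^{g(y)/\beta'}$, we have $\pi_\omega(a|x)\propto e^{F_a/\beta'}$. Also $\sum_aF_a=0$. Therefore
$$F_a=\beta'w_1(\omega)^\top\bar\phi(x,a),\qquad\text{where }\ \bar\phi(x,a)=\phi(x,a)-\frac1K\sum_{a'}\phi(x,a').$$
The number $v_a$ lies between the mean and the maximum of $g(a,\cdot)$. By (2), for every $s\in(0,1]$,
$$|F_a|\le2\max_y|g(y)|\le\frac Ss+s,\tag{4}$$
$$(F_a)_-\le\frac1n\sum_b|g(a,b)|+\frac1K\sum_{a'}\max_b|g(a',b)|\le\frac{\delta^2S}{2s}+s.\tag{5}$$

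**Step 3: from dimension to norm.** Equip the space of functions $(x,a)\mapsto w^\top\bar\phi(x,a)$ with the norm $\|G\|=\mathbb E_{x\sim\rm Unif}\max_a|G(x,a)|$. By (3) and (4) with $s=R$, each $F(\omega,\cdot)$ has norm at most $51NR$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Hence $F_a=\sum_i\alpha_i(\omega)G_i(x,a)$, with at most $D$ terms, $\|G_i\|=1$ and $|\alpha_i|\le51NR$. Let
$$\mathcal X_0=\Big\{x:\sum_i\max_a|G_i(x,a)|\le DN\Big\},\qquad\tilde F_a=F_a\,\mathbf 1[x\in\mathcal X_0].$$
By Markov's inequality, a uniform prompt lies outside $\mathcal X_0$ with probability at most $1/N$. Moreover $\tilde F_a=\langle\alpha(\omega),\gamma_a(x)\rangle$, where $\|\alpha\|_2\le51NR\sqrt D$ and $\|\gamma_a\|_2\le DN$.

**Step 4: the correct first token has a small logit.** Define
$$W_a=\mu_a-\sum_i\lambda_i\mu_{a,i}-\Big(1-\sum_i\lambda_i\Big)\mu_\emptyset .$$
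This measure annihilates constants and every monomial that involves a row other than $a$. A multilinear monomial of degree $e\in[m]$ within row $a$ has integral
$$\frac1n\Big(\mathbf 1[e=1]-\sum_ic_ip_i^{e-1}\Big),$$
which is zero by Lemma 1. Also $\|W_a\|_1\le2+2\tau\le56$. Lemma 2 and the bound on $D$ give
$$|\mathbb E_{W_a}\tilde F_a|=O(RN^2D^{3/2}q^{-m/2})=O(R/N).\tag{6}$$

Average over $a$. The $\mu_\emptyset$ term vanishes because $\sum_a\tilde F_a=0$. Using (3) and (4) with $s=R/\delta\le1$,
$$\frac1K\sum_a\mathbb E_{\mu_a}\tilde F_a\le\frac1K\sum_{a,i}|\lambda_i|\,\mathbb E_{\mu_{a,i}}|F_a|+O(R/N)\le50R\delta+\frac{\tau R}\delta+O(R/N)=O(R\delta).$$
Using (3) and (5) with $s=R\delta$, we get $\frac1K\sum_a\mathbb E_{\mu_a}(\tilde F_a)_-\le26R\delta$. Adding the two bounds,
$$\frac1K\sum_a\mathbb E_{\mu_a}(\tilde F_a)_+=O(R\delta).\tag{7}$$

**Step 5: the value.** Since $\sum_aF_a=0$, Jensen's inequality gives $\sum_ae^{F_a/\beta'}\ge K$. By convexity of the exponential on $[0,\ln K]$,
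$$\pi_\omega(a|x)\le\min\Big(1,\frac{e^{F_a/\beta'}}K\Big)\le\frac1K+\frac{(F_a)_+}{\beta'\ln K}.$$
Under $\mu_a$, a response is rewarded only if it starts with $a$. The other components of $\nu$ have total mass at most $28\delta^2$. We drop the KL penalty and use that $x$ is uniform under $\mathbb E_{\mu_a}$. Then (7) gives
$$\mathbb E_\omega V^{\pi_\omega}\le R\Big(28\delta^2+\frac1N+\frac1K+\frac{O(R\delta)}{\beta'\ln K}\Big),$$
as required. $\square$

For the norm-bounded version in Remark 1, skip Step 3 and apply Lemma 2 to $F_a$ itself. The right side of (6) becomes $O(\beta'/N)$, which adds only $O(R/N)$ to the final bound.

### A.4 Proof of Corollary 2

Let $R=c\eta^2$ for a small absolute constant $c$. For large $n$, take
$$K=\lceil n^\eta\rceil,\qquad k=N=nK,\qquad q=d/(2k),\qquad m=\lfloor R\sqrt n\rfloor.$$
Then $\delta\le3R$, $\beta\ln K\le\eta R$, and $R/(\beta'\ln K)\le4/\eta$. Theorem 1(a) gives the claim for RLHF. Theorem 1(b) gives $V^\star\ge R/2-252R^3\ge R/3$ and $\mathbb E_\omega V^{\rm DPO}\le15CR^2/\eta\le\eta R$.

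Finally, $m$ grows like $k^{1/(2+2\eta)}$. For large $n$ and every $q\ge2$, we therefore have $q^{m/3}/N^2\ge q^{m/3-2\log_2k}\ge q^{k^{1/2-\eta}}$. $\square$

### A.5 Proof of Theorem 3

**From polynomials to features.** Suppose each prefix $h$ is assigned a polynomial $P_h$ in $\theta$ of degree at most $e$. Let $\phi(h)$ be its coefficient vector, and let every $w_t$ be the vector of monomials of $\theta^\star$. Then $D\le(Hd+1)^e$. If $|P_h(\theta^\star)-\ln Z_h(\theta^\star)|\le\xi$ for all prefixes at a prompt $x$, then (1) gives
$$\max_y\Big|\ln\frac{\pi_w(y|x)}{\pi^\star(y|x)}\Big|\le2H\xi.\tag{8}$$

**Lemma 4.** *Let $M\ge1$.*

*(i) For each $h$ there is a polynomial $\tilde Z_h$ of degree $O(B+M)$ such that $1\le\tilde Z_h\le Z_h$ and $\ln(Z_h/\tilde Z_h)\le e^{-M}$ on $\Theta$.*

*(ii) For each $U>1$ there is a univariate polynomial of degree $O(\sqrt U M)$ that is within $e^{-M}$ of $\ln$ on $[1,U]$.*

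*Proof.* (i) Replace the exponential in $Z_h$ by its Taylor polynomial of degree $e_0$. At $s\in[0,B]$, this polynomial is at least one and equals $e^s\Pr[\mathrm{Poisson}(s)\le e_0]$. The probability is at least $1-\exp(2B-e_0)$ by a Chernoff bound, so $e_0=O(B+M)$ suffices.

(ii) Let $\kappa=\frac{\sqrt U-1}{\sqrt U+1}$. The affine map $t\mapsto\frac{(\sqrt U+1)^2}4(1+\kappa^2-2\kappa t)$ takes $[-1,1]$ onto $[1,U]$. We have the classical expansion
$$\ln(1+\kappa^2-2\kappa t)=-2\sum_{i\ge1}\frac{\kappa^i}{i}T_i(t).$$
Truncating at degree $e_1=\lceil(\sqrt U+1)M\rceil$ leaves an error of at most $\frac{2\kappa^{e_1}}{e_1(1-\kappa)}\le e^{-2M}$. $\square$

Let $\xi=e^{-2L}$. Composing (i) and (ii) with $U=e^B$ approximates every $\ln Z_h$ within $\xi$, using degree $O(e^{B/2}L^2)$. This defines features of the claimed dimension.

It remains to analyze a DPO minimizer $\pi$. The function $\ell(\cdot,\Delta)$ is minimized at $\Delta$ and has second derivative $\sigma'$. Since $|\Delta|\le1$ and $\sigma'(2)>1/10$,
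$$\tfrac1{20}\min(1,|t-\Delta|)^2\le\ell(t,\Delta)-\ell(\Delta,\Delta)\le\tfrac18(t-\Delta)^2.$$
By (8), the excess loss of $\pi_w$ over $\pi^\star$ is at most $2(H\xi\beta)^2$. The same then holds for $\pi$.

Let $E(x)$ be the maximum minus the minimum of $(\hat r-r^\star)(x,\cdot)$ for $\pi$. Each response pair has probability at least $e^{-2\Lambda}$, so
$$\mathbb E_\rho\min(1,E)^2\le40e^{2\Lambda}(H\xi\beta)^2.$$
The function $\beta\ln(\pi/\pi^\star)$ has oscillation $E(x)$ and takes a nonpositive value. Thus $\beta\,\mathrm{KL}(\pi\|\pi^\star)\le E(x)$. This quantity is also at most $R+\beta\Lambda\le1+\Lambda$. By Cauchy–Schwarz,
$$V^\star-V^\pi\le(1+\Lambda)\,\mathbb E_\rho\min(1,E)\le7(1+\Lambda)e^\Lambda H\xi\beta\le\epsilon\beta.\qquad\square$$

### A.6 Proof of Theorem 4

It suffices to prove both bounds with error $O(\eta R)$, for $\eta\le1/2$.

**Lower bound.** We may assume $\ln D\le e^{B/2}$. Take $R_0=\eta^2$ and
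$$q=2,\qquad K=\lceil e^{\eta B}\rceil,\qquad m=\lceil5(\ln D+4B)\rceil,\qquad n=\lceil m^2/\eta^4\rceil.$$
For $B$ large in terms of $\eta$, we have $\delta\le3\eta^2$ and
$$\ln N\le2\ln\ln D+2\eta B\le2B.$$
So the task is moderate, and $2^{m/3}\ge De^{4B}\ge DN^2$. Also $\beta'\ln K\ge\eta R$.

Apply Theorem 1 to each realization of $\phi$. It gives $\mathbb E\,V^{\rm DPO}=O(\eta R)$ and $V^\star\ge R-2\beta\ln\ln D-O(\eta R)$. RLHF with $\phi=\psi$ loses at most $\beta\ln K\le2\eta R$.

**Upper bound.** Let $B'=\min(B,\,2\ln\ln D-\eta B)$. If $B'<1$, take $\phi=0$. The sub-optimality is then at most $R\le R-2\beta\ln\ln D+\eta R+\beta$.

Otherwise let $\beta'=R/B'\in[\beta,R]$, and apply Theorem 3 with coefficient $\beta'$ and $\epsilon=1$. The logarithm of the required dimension is $O(e^{B'/2}B^6)$, which is at most $\ln D$ for large $B$. The resulting DPO policy satisfies
$$\mathbb E_x\big[\mathbb E_\pi r^\star-\beta'\mathrm{KL}(\pi\|\pi_{\rm ref})\big]\ge\beta'\,\mathbb E_x\ln\mathbb E_{\pi_{\rm ref}}e^{r^\star/\beta'}-\beta'.$$
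Multiply by $\beta/\beta'\le1$ and use $0\le r^\star\le R$:
$$V^\pi\ge\beta\,\mathbb E_x\ln\mathbb E_{\pi_{\rm ref}}e^{r^\star/\beta'}-\beta\ge V^\star-\beta(B-B')-\beta.$$
Finally, $\beta(B-B')\le(R-2\beta\ln\ln D)_++\eta R$, and $\beta\le\eta R$ for large $B$. $\square$

### A.7 Proof of Theorem 5

**Lemma 5.** *There are absolute constants $c,M_0>0$ with the following property. For each prefix $h$ and integer $M\ge\max(B,M_0)$, there is a random polynomial $P$ of degree $O(M^{18})$ such that, for every $\theta\in\Theta$,*
$$\Pr\big[\,|P(\theta)-\ln Z_h(\theta)|>e^{-M/2}\,\big]\le e^{-cM}.$$

*Proof.* Write $Z=Z_h(\theta)$ and $\bar r=r_\theta/\beta$, and let $J=\lceil B/\ln2\rceil\le2M$. We approximate $\ln Z$ on each dyadic scale, and select the right scale by sampling.

**Local approximations.** For $0\le j\le J$, apply the polynomial of Lemma 4(ii) with $U=64$ to $2^{5-j}\tilde Z_h$, and add $(j-5)\ln2$. Use accuracy $e^{-M-1}$ in both parts of that lemma. This gives a polynomial $A_j$ of degree $O(M^2)$ with
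$$|A_j-\ln Z|\le e^{-M}\qquad\text{whenever }2^{j-4}\le Z\le2^{j+1}.$$
Since $|T_i(t)|\le(2|t|)^i$ for $|t|\ge1$, we also have $|A_j|\le e^{O(M^2)}$ on all of $\Theta$.

**Random counts.** For each $j\in[J]$, run $M$ independent trials. A trial draws $M2^{J-j}\le e^{3M}$ independent pairs $(y,t)$. Here $y$ is a completion of $h$ under $\pi_{\rm ref}$, and $t=\max(-1,\ln(2^J\zeta))$ for an independent uniform $\zeta\in(0,1)$. These draws do not depend on $\theta$.

Let $\gamma=1/(24M)$, and let $X$ count the pairs in a trial with $t<\bar r(y)+\gamma$. Then $X$ is binomial with mean between $MZ2^{-j}$ and $1.1MZ2^{-j}$. Call a pair *ambiguous* if $|t-\bar r(y)|<\gamma$. The expected number of ambiguous pairs is at most $3\gamma MZ2^{-j}$, which is at most $1/4$ when $Z\le2^{j+1}$.

We replace $X$ by a polynomial in $\theta$. For $|v|\le3M$, let
$$\mathrm{step}(v)=\Pr\big[\mathrm{Bin}(e_2,\tfrac12+\tfrac v{6M})>e_2/2\big].$$
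This is a polynomial of degree at most $e_2$ with values in $[0,1]$. By Hoeffding's inequality, some $e_2=O(M^{12})$ puts it within $e^{-M^8}$ of $\mathbf 1[v>0]$ whenever $|v|\ge\gamma$. Define
$$\tilde X=\sum_{(y,t)}\mathrm{step}(\bar r(y)-t)\in[0,e^{3M}],\qquad \varepsilon_0=e^{3M-M^8}.$$
We always have $\tilde X\le X+\varepsilon_0$. If no pair is ambiguous, then $|\tilde X-X|\le\varepsilon_0$.

**Gates.** Let
$$Q(v)=\prod_{i\in\mathbb Z\cap[M/2,\,4M]}\Big[1-\Big(1-\Big(\frac{v-i}{5M}\Big)^2\Big)^{M^3}\Big].$$
This polynomial has four properties:

- It takes values in $[0,1]$ on $[0,5M]$.
- It is at least $1-4Me^{-M^3/400}$ on $[0,M/4]$.
- It is at most $M\varepsilon_0^2\le e^{-M^8}$ within distance $\varepsilon_0$ of any integer in $[M/2,4M]$.
- Its absolute value is at most $e^{O(M^5)}$ on $[0,e^{3M}]$.

Let $G_j$ be the product of $Q(\tilde X)$ over the $M$ trials at scale $j$. Fix $\theta$. By Chernoff and union bounds, with probability at least $1-e^{-cM}$ the following hold for every $j\in[J]$ with $Z\le2^{j+1}$:

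1. Every trial has $X\le4M$. Hence $G_j\in[0,1]$.
2. If $Z<2^{j-4}$, every trial has $X\le M/5$. Hence $1-G_j\le4M^2e^{-M^3/400}$.
3. If $Z>2^j$, some trial has no ambiguous pair and has $X\in[M/2,4M]$, because each trial does so with probability at least $1/2$. Hence $G_j\le e^{-M^8}$.

**Combining the scales.** Define
$$P_0=A_0,\qquad P_j=G_jP_{j-1}+(1-G_j)A_j,\qquad P=P_J.$$
On $\Theta$ we always have $|G_j|\le e^{O(M^6)}$, so $|P_j|\le e^{O(M^7)}$.

On the event above, we claim that $Z\le2^{j+1}$ implies $|P_j-\ln Z|\le(j+1)e^{-M}$. This holds for $j=0$. For $j\ge1$, write
$$P_j-\ln Z=G_j(P_{j-1}-\ln Z)+(1-G_j)(A_j-\ln Z).$$
The first term has absolute value at most $je^{-M}$. This follows from induction and item 1 if $Z\le2^j$, and from item 3 otherwise. The second term has absolute value at most $e^{-M}$. This follows from the accuracy of $A_j$ and item 1 if $Z\ge2^{j-4}$, and from item 2 otherwise.

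At $j=J$, the error is at most $(2M+1)e^{-M}\le e^{-M/2}$. Each $G_j$ has degree $O(M\cdot M^4\cdot M^{12})$, so $P$ has degree $O(M^{18})$. $\square$

To prove Theorem 5, apply Lemma 5 to every prefix, and turn the polynomials into features as in Appendix A.5. A prompt has at most $He^\Lambda$ prefixes. If all their polynomials are accurate, (8) bounds $\mathrm{KL}(\pi_w\|\pi^\star)$ by $2He^{-M/2}$. In all cases this divergence is at most $B+\Lambda$. Therefore
$$\mathbb E_\phi[V^\star-V^{\rm RLHF}]\le\beta\big(2He^{-M/2}+(B+\Lambda)He^{\Lambda-cM}\big).$$
This is at most $\epsilon\beta$ when $M$ is a sufficiently large constant multiple of $L$. $\square$
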